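# Self-Adjusting Range Search Trees That Compete with Perfect Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much advice about future queries can help a multidimensional search tree. Learning-augmented KD trees (Fu et al., 2024) address exact-match lookups. For range queries the choice of tree matters by a polynomial factor, and the best choice changes with the workload. We give an online tree that uses no advice and is $O(\log n)$-competitive with every restructuring tree that knows the entire query sequence. This holds for arbitrary ranges in any dimension. We prove a matching $\Omega(\log n)$ lower bound, which applies even to algorithms that know the query distribution. For boxes in fixed dimension, the actual running time, including range updates, is within a polylogarithmic factor of the optimum. Finally, we determine when KD trees themselves suffice. In the plane, a deterministic linear-space KD tree is $O(\log^2 n)$-competitive with every dynamic bounding-box hierarchy on convex queries. In three dimensions, every online KD tree loses a factor $\Omega(n^{1/3}/\log n)$.

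## 1 Introduction

Learning-augmented data structures use predictions about their workload to improve on worst-case bounds. Lin, Luo and Woodruff [LLW22] did this for binary search trees. Fu, Nguyen, Seo, Zesch and Zhou [FNS+24] continued with skip lists and KD trees, aiming at data that is dynamic or multidimensional. Their guarantees concern the lookup of a single point and are expressed through the entropy of the query frequencies. In this paper we turn to range queries, which are a main reason to build a multidimensional tree.

**Partition trees.** KD trees, R-trees, ball trees and bounding volume hierarchies all store each point once, at a leaf, and summarize a subset of the points at each internal node. A range query must descend through every node that has points on both sides of its boundary. For boxes or simplices in fixed dimension $d\ge2$, the optimal worst-case number of such nodes is $\Theta(n^{1-1/d})$ [Ben75, CW89, Cha12]. A tree suited to the workload may visit only $O(\log n)$.

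**Changing workloads.** Frequencies do not determine how to achieve this saving. Take a $\sqrt n\times\sqrt n$ grid and ask a long run of random horizontal halfplanes, followed by an equally long run of vertical ones. Every internal node is split by one of the fewer than $2\sqrt n$ possible queries. So every fixed tree pays $\Omega(\sqrt n)$ per query on average, even if it was built from exact frequencies. A tree that is rebuilt once, at the right moment, pays $O(\log n)$.

The natural benchmark is therefore a tree that may restructure and whose oracle reveals the whole future. Competing with it is the range-searching form of dynamic optimality [ST85]. Unlike in one dimension, no fixed tree achieves even a subpolynomial ratio.

### 1.1 Our Contributions

Let $P$ be a set of $n\ge2$ points. A *partition tree* is a rooted full binary tree with leaf set $P$, and $P_u$ denotes the set of leaves below a node $u$. A query is an arbitrary set $Q$. It *splits* $u$ if $P_u$ has points both inside and outside $Q$.

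To serve $Q$, an algorithm *touches* a set of internal nodes that is closed under taking parents and contains all split nodes. Removing $s$ touched nodes leaves $s+1$ *hanging subtrees*. The algorithm pays $s+1$ and may reassemble these subtrees into any binary tree. We write $\mathrm{OPT}$ for the least cost of serving $Q_1,\dots,Q_m$ when the sequence is known in advance and the initial tree is free. This lower-bounds the cost of every learning-augmented partition tree, whatever its oracle.

**Competing with a perfect oracle.** We give an online algorithm of cost $O((\mathrm{OPT}+n)\log n)$. It makes no assumption about the dimension, the shape of the queries or their distribution.

**Optimality.** Every online algorithm has ratio $\Omega(\log n)$, even on independent samples from a known distribution. The competitive ratio is thus $\Theta(\log n)$, with or without randomization. Once a tree may adjust itself, this factor is the largest possible value of predictions.

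**Implications for range updates.** Consider adding a number to all points in a box and asking for the maximum in a box. The KD tree bound for this problem is nearly optimal in the plane under the OMv conjecture [LR21], so a polynomial improvement must depend on the instance. We solve it in expected total time $O((\mathrm{OPT}+n)\log^{d+1}n)$ in every fixed dimension $d$.

**KD trees.** The nodes of our general tree need not be separated by hyperplanes. In the plane we also give an actual KD tree, whose running time is within $O(\log^2n)$ of every bounding-box hierarchy. We show that no such KD tree exists in three dimensions.

**Comparison to previous work.** Constant-factor optimality is known for a fixed query distribution in problems that already have logarithmic query time [DHM12, BDD+10]. We know of no earlier competitive analysis of partition trees on arbitrary range sequences.

The closest tool is multistage matroid maintenance, due to Gupta, Talwar and Wieder [GTW14]. It maintains a spanning tree under changing edge costs with randomized ratio $O(\log^2n)$. Placing a balanced tree over its Euler tour would give ratio $O(\log^3n)$ in our model, with polynomial computation per query.

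**Limitations.** For general ranges, our bound counts touched nodes and excludes the work of recognizing them. The derandomization is not computationally efficient. We do not know whether the planar $O(\log^2n)$ bound is tight. We have not optimized constants, and we report no experiments.

## 2 Self-Adjusting Partition Trees

Our algorithm first moves the query to the root, in the manner of move-to-root [AM78] and database cracking [IKM07]. It then repairs the height with a few random rotations.

For nonempty $S\subseteq P$, let $T[S]$ be the tree obtained from $T$ by deleting all nodes with no leaf in $S$ and suppressing nodes with one child. We measure imbalance by an exponential code length, as in [Cam65]:
$$W(u)=\sum_{p\in P_u}2^{\operatorname{dist}(u,p)}.$$
A leaf has $W=1$, and a node with children $a,b$ has $W=2W(a)+2W(b)$.

The *share* of a child $a$ of $u$ is $\sigma(a)=2W(a)/W(u)$. The two shares sum to one. We call $u$ *skewed* if a child $v$ has share at least $7/8$. This child is internal, since $W(v)\ge7$. Write $u=(a,v)$ and $v=(b,c)$ with $W(c)\ge W(b)$. The *rotation at $u$* replaces $(a,(b,c))$ by $((a,b),c)$, and we say that it *destroys* $v$.

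Set
$$q=1/5000,\qquad k_0=\lceil 5000\ln(5000n^3)\rceil,\qquad M=(2^{k_0}n)^{16}.$$
We start from any balanced tree.

> **Algorithm 1: Self-adjusting partition tree**
>
> **Serve**$(Q)$
> 1. If $Q$ splits the root, replace $T$ by a new root with subtrees $T[P\cap Q]$ and $T[P\setminus Q]$.
> 2. While $W(\text{root})\ge M$, call **Repair**$(\text{root},k_0)$.
>
> **Repair**$(u,k)$
> 1. If $k=0$ or $W(u)<(2^k|P_u|)^{16}$, return.
> 2. If $u$ is not skewed, call **Repair**$(a,k)$ on both children $a$.
> 3. If $u$ is skewed, rotate at $u$ with probability $q$. With the remaining probability, call **Repair**$(a,k-1)$ on both children $a$.

We compare the algorithm with a benchmark that is at least as strong as $\mathrm{OPT}$, up to a factor of two. A query *cuts* a pair of points if it contains exactly one of them. For spanning trees $G_1,\dots,G_m$ on the vertex set $P$, let $\chi_t$ be the number of edges of $G_t$ cut by $Q_t$, and put
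$$Z=m+\sum_{t\le m}\chi_t+\sum_{t<m}|G_{t+1}\setminus G_t|.$$

**Theorem 2.1.** *For every query sequence and every choice of $G_1,\dots,G_m$, Algorithm 1 has expected cost $O((Z+n)\log n)$. In particular, its expected cost is $O((\mathrm{OPT}+n)\log n)$. A deterministic online algorithm achieves the same bounds.*

The proof uses a potential summed over the edges of $G_t$. An edge contributes the distance between its endpoints in our tree, plus a multiple of $\ln W$ at their lowest common ancestor. Moving a query to the root suppresses about as many nodes as it touches, and the resulting drop in distances pays for the move. Each cut edge costs an amount proportional to the height.

The main difficulty is to keep the height logarithmic, because rotations lengthen some distances and the algorithm does not know $G_t$. Repair is designed so that *every* pair it may lengthen is compensated, in expectation and up to a negligible error, by a drop in $W$ at its own lowest common ancestor. Rebalancing therefore has no amortized cost.

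The logarithmic factor cannot be improved.

**Theorem 2.2.** *There are $n$ points in dimension $O(\log n)$ and a distribution over axis-parallel halfspaces with the following property. On $m$ independent queries, where $\lfloor\log_2n\rfloor$ divides $m$, every online algorithm has expected cost at least $mn/4$, while $\mathrm{OPT}\le 3mn/\lfloor\log_2 n\rfloor$. The competitive ratio is also $\Omega(\log n)$ for single-point queries on any point set.*

For the running time, let each point hold a value in a commutative semigroup. An operation either returns the sum over a box or applies a function to every value in a box. As usual for lazy propagation, the functions distribute over the sum and are closed under composition. Values and functions take constant space, and each sum, application or composition takes constant time.

**Corollary 2.3.** *For fixed $d$, any sequence of such operations on $n$ points in $\mathbb R^d$ can be executed online in expected time $O((\mathrm{OPT}+n)\log^{d+1}n)$ and space $O(n\log^{d-1}n)$, where $\mathrm{OPT}$ refers to the sequence of boxes.*

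## 3 Self-Adjusting KD Trees

Practical hierarchies decide where to descend by testing bounding boxes. Say that $Q$ *crosses* a subset of $\mathbb R^d$ if that subset has points both inside and outside $Q$. Define $\mathrm{OPT}_{\rm box}$ like $\mathrm{OPT}$, except that every node whose axis-parallel bounding box is crossed must be touched. This benchmark covers arbitrary binary R-trees and box hierarchies, including those with overlapping siblings.

Let $P\subset\mathbb R^2$. Fix a balanced binary tree over the distinct $x$-coordinates of $P$. Each of its nodes spans a closed interval, which we call *canonical*. Do the same for the $y$-coordinates. Both trees have at most $L=\lceil\log_2n\rceil+1$ levels.

A *cell* is a product $I\times J$ of canonical intervals that contains a point of $P$. An *$x$-cut* divides it into the one or two cells $I'\times J$ with $I'$ a child of $I$. A *$y$-cut* is symmetric. Our KD tree cuts the root cell repeatedly, initially in any way, until both intervals are single points. Each node stores the bounding box of its points.

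If a node has an $x$-cut and all its children have $y$-cuts, a *flip* exchanges the order of these cuts and keeps the grandchildren. The reverse operation is also a flip. We say that $Q$ *asks for a $y$-cut* at $I\times J$ if it crosses the segment $\{x\}\times J$ for every $x\in I$. Asking for an $x$-cut is symmetric.

> **Algorithm 2: Self-adjusting planar KD tree**
>
> **Search**$(C,Q)$
> 1. If $Q$ does not cross the bounding box stored at $C$, accept or discard the whole subtree and return.
> 2. If $Q$ asks for a $y$-cut at $C$, call **Pull**$(C,y)$. Otherwise, if it asks for an $x$-cut, call **Pull**$(C,x)$.
> 3. Call **Search** on each child of $C$.
>
> **Pull**$(C,i)$
> 1. If $C$ already has an $i$-cut, return.
> 2. Call **Pull**$(C',i)$ on each child $C'$, then flip $C$.

We assume that the two geometric tests take constant time, as they do for rectangles, triangles, halfplanes, disks and segments.

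**Theorem 3.1.** *On every sequence of closed convex queries, Algorithm 2 takes total time $O((\mathrm{OPT}_{\rm box}+n)\log^2n)$. Between queries, the tree can be stored in $O(n)$ words.*

The proof is a two-dimensional version of Wilber's alternation argument [Wil89]. If the queries ask for both kinds of cut at a cell, then any hierarchy must expose a bounding box with a corner in that cell. Each corner lies in at most $L^2$ cells.

This is special to the plane. In the next theorem, a KD tree is any partition tree in which siblings are strictly separated by an axis-parallel plane.

**Theorem 3.2.** *For infinitely many $n$, there are $n$ points in $\mathbb R^3$ and a distribution over axis-parallel boxes with the following property. A random query crosses $\Omega(n^{1/3})$ bounding boxes of every KD tree in expectation, but only $O(\log n)$ bounding boxes of one fixed partition tree.*

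On independent queries, every online KD tree therefore loses a factor $\Omega(n^{1/3}/\log n)$, even if it knows the distribution and restructures for free.

## A Additional Related Works

For ordered binary search trees, ratios near $\log\log n$ are known [DHIP07, CHH+26, Lew26]. This is consistent with Theorem 2.2, because a partition tree may reorder its leaves. In higher dimensions, the splay quadtree [PM12] adapts to accesses and supports approximate geometric queries. Khanna, Padaki and Waingarten [KPW26] learn a fixed halfspace tree for nearest neighbor search from samples.

Several of our ingredients are inherited:

- The connection between partition trees and spanning trees with few crossings is due to Chazelle and Welzl [CW89].
- Splitting a KD tree along a new root cut appears in [DEM98].
- Without Repair, Algorithm 1 maintains the leaf order of the positional Burrows–Wheeler transform [Dur14]. The bound of [KK20] on Burrows–Wheeler runs is a relative of our problem for strings.
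- The derandomization uses exponential weights over all starting times, in the spirit of [HW98].
- The flips of Algorithm 2 are the natural local moves on dyadic tilings [JRS02].
- The example in Theorem 3.2 is inspired by the interleaved rods of [PY92].

## B Missing Proofs from Section 2

Before each query, $W(\text{root})<M$. Passing to $T[S]$ increases no depth, so the first line of Serve at most doubles $W(\text{root})$. Rotations decrease $W$, by Lemma B.2 below. Hence $W(\text{root})\le2M$ at all times, and the height is at most
$$H=\log_2(2M)=O(\log n).$$

Put $K=2000$. For a pair $e=\{p,p'\}$ and a spanning tree $G$ on $P$, define
$$\rho(e)=\operatorname{dist}_T(p,p')+K\ln W(\operatorname{lca}_T(e)),\qquad \Phi=\sum_{e\in G}\rho(e).$$
Then $0\le\rho(e)\le(K+2)H$.

### B.1 Cost of Moving a Query to the Root

**Lemma B.1.** *If $Q$ splits $s$ nodes and cuts $\chi$ edges of $G$, then the first line of Serve satisfies $s+\Delta\Phi\le(K+4)H\chi$.*

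*Proof.* Assume $s\ge1$. Before nodes with one child are suppressed, each split node has a copy on each side of $Q$. Each of the $s+1$ hanging subtrees is absent from one side, where it leaves the copy of its parent with one child. These $s+1$ copies are distinct, since two hanging children of a split node lie on opposite sides.

Consider such a copy, of a node $v$. Its leaf set is a nonempty proper subset of $P$. Assign to it an edge $\{p,p'\}$ of $G$ with $p$ in this set and $p'$ outside it.

A cut edge receives at most $2H$ copies, since a copy is determined by the endpoint $p$ and its ancestor $v$. If the edge is not cut, then $p'$ lies on the same side as $p$, so $p'\notin P_v$. The copy is then an interior node of the path from $p$ to $p'$, and suppressing it shortens that path by one. The total length of the uncut edges therefore falls by at least $s+1-2H\chi$.

For an uncut edge, the new lowest common ancestor is a copy of the old one, and its value of $W$ is no larger. Each cut edge raises $\Phi$ by at most $(K+2)H$. Adding these changes proves the lemma. ∎

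### B.2 Cost of Repair

**Lemma B.2.** *A rotation at $u$ decreases $W(u)$ by at least $\frac3{32}W(u)$.*

*Proof.* The decrease equals $2(W(c)-W(a))$. We have $W(a)\le\frac1{16}W(u)$ and $W(c)\ge\frac14W(v)\ge\frac7{64}W(u)$. ∎

Define $\varphi(u)=|P_u|\,W(u)^{-1/16}$. The call Repair$(u,k)$ passes its first line exactly when $k\ge1$ and $2^k\varphi(u)\le1$. This never happens at a leaf. Let $g(u,k)$ be the expected fraction by which the call decreases $W(u)$.

**Lemma B.3.** *If Repair$(u,k)$ passes its first line, then $g(u,k)\ge\frac1{200}-(1-q)^k$.*

*Proof.* We show by induction on the subtree that, for all $u$ and $k\ge0$,
$$g(u,k)\ge\tfrac3{32}\bigl(1-2^k\varphi(u)-(1-q)^k\bigr).\tag{1}$$
If the call returns at its first line, the right side is nonpositive and (1) holds. Otherwise, summing over the children $a$ of $u$,
$$\sum_a\sigma(a)\varphi(a)=\frac{2^{1/16}}{W(u)^{1/16}}\sum_a\sigma(a)^{15/16}|P_a|\le2^{1/16}\bigl(\max_a\sigma(a)\bigr)^{15/16}\varphi(u).$$
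Let $k'=k-1$ if $u$ is skewed, and $k'=k$ otherwise. Both $2^{1/16}(7/8)^{15/16}$ and $2^{1/16}/2$ are less than $15/16$. So in both cases
$$2^{k'}\sum_a\sigma(a)\varphi(a)\le\tfrac{15}{16}\,2^k\varphi(u).$$

If $u$ is not skewed, then $g(u,k)=\sum_a\sigma(a)g(a,k)$. If it is skewed, Lemma B.2 gives
$$g(u,k)\ge\tfrac3{32}q+(1-q)\sum_a\sigma(a)g(a,k-1).$$
Substituting (1) for the children yields, in either case,
$$g(u,k)\ge\tfrac3{32}\bigl(1-\tfrac{15}{16}2^k\varphi(u)-(1-q)^k\bigr).$$
This proves (1). Since $2^k\varphi(u)\le1$ and $3/512>1/200$, it also proves the lemma. ∎

A *round* is one iteration of the loop in Serve. Fix the tree at the start of a round. A node is *active* if Repair is called on it and passes its first line. The root is active, and the active nodes are closed under taking parents. Every root-to-leaf path contains at most one node at which we rotate.

Let $\pi(y)$ be the probability that $y$ is active. If it is, let $D_y\in[0,1]$ be the fraction by which the call on $y$ decreases $W(y)$. Put
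$$\delta=(1-q)^{k_0}\le\frac1{5000n^3},\qquad X_y=(5-KD_y)\,\mathbf 1[y\text{ active}]+(K+1)\,\mathbf 1[y\text{ destroyed}].$$
A destroyed node is not active, so $|X_y|\le K+1$.

**Lemma B.4.** *Let $e$ be any pair, with lowest common ancestor $y$ at the start of the round. Then*
$$\Delta\rho(e)\le X_y-3\cdot\mathbf 1[y\text{ active}],$$
$$\mathbb E X_y\le-4\pi(y)+(2K+1)\delta,\qquad \Pr[X_y\ne0]\le2\pi(y)+\delta.$$

*Proof.* For the first inequality there are three cases.

- If $y$ is active, its subtree is replaced by one with the same leaves. Each leaf becomes at most one level deeper, so the distance grows by at most $2$. The new lowest common ancestor lies in this subtree and has weight at most $(1-D_y)W(y)$. Thus $\Delta\rho(e)\le2-KD_y$.
- If $y$ is destroyed by a rotation at its parent $u$, the distance grows by $1$. The new lowest common ancestor has weight at most $W(u)\le\frac{16}7W(y)$. Since $\ln(16/7)<1$, we get $\Delta\rho(e)\le1+K$.
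- Otherwise the subtree of $y$ is unchanged, and $\Delta\rho(e)=0$.

If Repair is called on $y$, its parameter is $k(y)=k_0-j$, where $j$ is the number of skewed proper ancestors of $y$. The coin must decline to rotate at all of them, so $\pi(y)\le(1-q)^{k_0-k(y)}$. Lemma B.3 now gives
$$\mathbb E\bigl[D_y\mathbf 1[y\text{ active}]\bigr]\ge\pi(y)/200-\delta.\tag{2}$$

Next suppose that $y$ can be destroyed. Then its parent $u$ is skewed, $\sigma(y)\ge7/8$, and $y$ is destroyed with probability $q\pi(u)$. If $k(u)=1$, this is at most $q(1-q)^{k_0-1}\le\delta$. If $k(u)\ge2$, note that
$$\varphi(y)\le(16/7)^{1/16}\varphi(u)\le2\varphi(u).$$
So $y$ is active whenever $u$ is active and does not rotate, which gives $\pi(y)=(1-q)\pi(u)$. In all cases,
$$\Pr[y\text{ destroyed}]\le2q\pi(y)+\delta.\tag{3}$$
The last two claims follow from (2) and (3), because $K/200=10$ and $2q(K+1)<1$. ∎

Write $X_e$ for $X_{\operatorname{lca}(e)}$.

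**Lemma B.5.** *If a round touches $\tau$ nodes, then $\tau+\Delta\Phi\le\sum_{e\in G}X_e-1$.*

*Proof.* Let $A\ge1$ be the number of active nodes. The round touches only active and destroyed nodes, so $\tau\le2A$. Removing the active nodes leaves $A+1$ subtrees. Since $G$ is connected, at least $A$ of its edges join different subtrees, and each of these has an active lowest common ancestor. By Lemma B.4, $\Delta\Phi\le\sum_{e\in G}X_e-3A$. ∎

### B.3 Total Cost

*Proof of Theorem 2.1.* Take $G=G_t$ while serving $Q_t$. The successive rearrangements for one query combine into a single legal rearrangement. Its cost is at most one plus the sum of their numbers of touched nodes, and we bound this larger quantity.

**The randomized algorithm.** Conditioned on the past, Lemmas B.4 and B.5 show that each round satisfies
$$\mathbb E[\tau+\Delta\Phi]\le n(2K+1)\delta-1<0.$$
Since $\tau\ge1$ and $\Phi$ is bounded, the loop has finite expected length, and its expected cost is at most its expected decrease in $\Phi$.

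Replacing $G_t$ by $G_{t+1}$ raises $\Phi$ by at most $(K+2)H\,|G_{t+1}\setminus G_t|$. Initially $\Phi\le(K+2)Hn$. Together with Lemma B.1, this bounds the expected total cost by $(K+4)H(Z+n)$.

**Comparison with OPT.** Fix a total order on $P$. Given the offline tree just before $Q_t$, let $G_t$ contain the edge $\{\min P_a,\min P_b\}$ for each internal node with children $a,b$. By induction on subtrees, $G_t$ is a spanning tree.

If the edge of a node is cut, then the node is split. The edges of untouched nodes remain in $G_{t+1}$. Thus, if the offline algorithm touches $s$ nodes, both $\chi_t$ and $|G_{t+1}\setminus G_t|$ are at most $s$. Hence $Z\le2\,\mathrm{OPT}$.

**Derandomization.** We may assume that $n$ exceeds a suitable constant, since otherwise any fixed tree suffices. Let $\eta=(K+1)^{-2}$. Using $\exp(z)\le1+z+z^2$ for $|z|\le1$, Lemma B.4 gives
$$\mathbb E\exp(\eta X_y)\le1+\eta\bigl(-4\pi(y)+(2K+1)\delta\bigr)+\eta\bigl(2\pi(y)+\delta\bigr)\le1+\delta.$$

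Group the rounds into epochs of $n^3$ rounds. Keep a weight $\omega_e$ for every pair, reset to zero at the start of each epoch. In each round, choose the coin outcomes that minimize $\sum_e(\omega_e+1)\exp(\eta X_e)$, and take the summands as the new weights.

The new total weight is at most $(1+\delta)(\sum_e\omega_e+n^2)$. It therefore stays below $2n^5$ throughout an epoch. On the other hand, $\omega_e$ is the sum, over all starting rounds in the epoch, of $\exp(\eta\sum X_e)$ with the inner sum running from that round to the present. So for every pair and every interval of rounds within an epoch,
$$\sum X_e\le\Lambda:=\eta^{-1}\ln(2n^5)=O(\log n).$$

Consider any prefix of the execution, containing $R$ rounds. The periods during which pairs belong to $G$, cut at epoch boundaries, form at most $n+Z+nR/n^3$ intervals. Summing Lemma B.5 gives
$$\sum_{\text{rounds}}(\tau+\Delta\Phi)\le\Lambda(n+Z+R/n^2)-R\le\Lambda(n+Z).$$
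The remaining contributions are bounded as before. The total cost is $O((Z+n)\log n)$, and in particular every loop terminates. ∎

**Remark.** The theorem extends to insertions and deletions, with $n$ an upper bound on $|P|$. In the model, an insertion supplies one additional hanging leaf and a deletion discards one. Our algorithm joins a new leaf at the root, or removes a leaf and suppresses its parent, and then runs its loop. Either change costs $O(H)$, keeps $W\le2M$, and increases $\rho$ for no surviving pair. The number of new edges of $G$ is again at most proportional to the offline cost.

### B.4 Optimality

*Proof of Theorem 2.2.* Let $d=\lceil16\ln n\rceil$. By Hoeffding's inequality, two random vectors in $\{0,1\}^d$ differ in fewer than $d/4$ coordinates with probability at most $\exp(-d/8)\le n^{-2}$. So there are $n$ vectors that pairwise differ in at least $d/4$ coordinates. Let the query be $\{x:x_i\le1/2\}$ for a uniformly random $i$.

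An online algorithm's current tree is independent of the next query. Each of its $n-1$ internal nodes is split with probability at least $1/4$, so the expected cost is at least $n/4$.

Offline, divide the sequence into blocks of $b=\lfloor\log_2n\rfloor$ queries. For each block, use the KD tree that branches on the queried coordinates in order and then on the remaining ones, omitting trivial branchings. Building it at the end of the preceding block costs at most $n$. The $j$-th query of the block splits at most $2^j-1$ nodes. The block therefore costs at most $n+\sum_{j\le b}2^j\le3n$.

For single-point queries, let each block be an independent random permutation of $P$. During its first half, the next point is uniform among at least $n/2$ candidates. By Kraft's inequality its expected depth is at least $\log_2(n/2)$, so an online algorithm pays $\Omega(n\log n)$ per block. The offline algorithm builds a caterpillar in query order and collects the queried leaves in one subtree at the root. It pays $O(n)$ per block. ∎

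### B.5 Running Time for Boxes

*Proof of Corollary 2.3.* Run the randomized algorithm. Each node stores its size, its value of $W$, its first and last leaves, its semigroup sum and a pending update. Since $W\le2M$, this takes $O(1)$ words. Before rearranging touched nodes, we push their pending updates to the hanging subtrees. After the first line of Serve, the set $P\cap Q$ is empty or is a single subtree, where the operation takes constant time. It remains to find the split nodes.

Call two leaves *neighbors* if they are consecutive in left-to-right order. A node is split exactly when its subtree contains a cut pair of neighbors, and distinct neighbor pairs have distinct lowest common ancestors. So there are at most as many cut neighbor pairs as split nodes. Given these pairs, we find all split nodes by walking upward, in time $O(H)$ per pair.

Store $P$ in a static $d$-dimensional range tree. Label each point with the bounding box of its at most two neighbors. Label each node of a last-level tree with the bounding box of the labels below it. The set $P\cap Q$ is the disjoint union of $O(\log^dn)$ last-level subtrees. Such a subtree contains a point with a neighbor outside $Q$ exactly when its label is not contained in $Q$. Descending along these labels lists the cut pairs in $O(\log n)$ time each.

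A rearrangement of $s+1$ hanging subtrees changes the neighbors of at most $2(s+1)$ points. Each change takes $O(\log^dn)$ time in the range tree. The running time is thus $O(\log^dn)$ times the quantity bounded in Section B.3, plus $O(n\log^dn)$ for initialization. ∎

## C Missing Proofs from Section 3

Fix an offline algorithm attaining $\mathrm{OPT}_{\rm box}$, and let $c_t$ be its cost on $Q_t$. Call the bounding boxes of its $c_t$ hanging subtrees the boxes *exposed* at time $t$. They cover $P$, and $Q_t$ crosses none of them. By intersecting each query with a large square, we may assume that queries are compact.

We use the following observation twice.

**Lemma C.1.** *Suppose that $Q$ asks for a $y$-cut at $I\times J$. Let $R$ be an axis-parallel box that meets this cell and is not crossed by $Q$. Then an endpoint of the $y$-range of $R$ lies in $J$. The symmetric statement holds for $x$-cuts.*

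*Proof.* Otherwise the $y$-range of $R$ contains $J$. Then $R$ contains a crossed segment $\{x\}\times J$ and is itself crossed. ∎

### C.1 Number of Flips

**Lemma C.2.** *Algorithm 2 performs at most $(n+8\,\mathrm{OPT}_{\rm box})L^2$ flips.*

*Proof.* Consider a cell $B=I\times J$ with neither interval a single point, whether or not it is currently a node. Descend from the root through the nodes that contain $B$ until a cut subdivides $I$ or $J$. Call the direction of that cut the *orientation* of $B$.

A flip at $C$ reverses the orientation of $C$ and changes no other orientation. Indeed, consider a cell $B\ne C$ whose descent reaches $C$. Either $B$ lies in a grandchild of $C$, whose subtree is unchanged, or it shares exactly one interval with $C$. In the second case, the cut of that interval ends the descent both before and after the flip.

So the flips of a fixed cell $B$ alternate in direction. They occur at distinct times, because after a Pull that flips $B$, the search continues in cells that do not contain $B$.

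If $Q$ asks for a $y$-cut at $I\times J$, then $J$ is not a single point, and $Q$ also asks for a $y$-cut at each cell $I'\times J$ with $I'\subseteq I$. Hence Pull is well defined, and every flip installs a cut that the current query asks for.

Group the flips of $B$ into consecutive pairs. This gives disjoint time windows, and in each of them both kinds of cut are asked for at $B$. Fix a window and a point $p\in P\cap B$. In the offline tree at the start of the window, let $U$ be the highest ancestor of $p$, possibly $p$ itself, that stays untouched throughout the window.

No query in the window crosses the bounding box of $U$. By Lemma C.1 in both directions, this box has a corner in $B$. It is also exposed during the window: either $U$ is the root, or $U$ is hanging when its parent is first touched.

The number of flips of $B$ is therefore at most $1+2N_B$, where $N_B$ counts the exposures of boxes with a corner in $B$. Every point of the plane lies in at most $L^2$ cells. So there are at most $nL^2$ cells, and $\sum_BN_B\le4L^2\,\mathrm{OPT}_{\rm box}$. ∎

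### C.2 Search Time

**Lemma C.3.** *The query $Q=Q_t$ makes $O(c_tL^2)$ calls to Search.*

*Proof.* It suffices to count the visited cells whose stored bounding box is crossed. Call them *crossed cells*.

Mark a canonical $x$-interval if it contains an endpoint of the $x$-range of $Q$ or of a box exposed at time $t$. Mark $y$-intervals in the same way. Each level has at most $s=2c_t+2$ marked intervals, and both root intervals are marked.

First consider crossed cells with both intervals marked. For a fixed pair of levels, they lie in a grid of at most $s\times s$ disjoint boxes, and each meets the boundary of $Q$. This boundary is a union of four arcs that are monotone in both coordinates. Each arc meets at most $2s$ boxes of the grid. There are thus $O(sL^2)$ such cells.

Now let $I\times J$ be a crossed cell with $I$ unmarked. We claim that $Q$ asks for a $y$-cut there. The interval $I$ meets the $x$-range of $Q$ and contains neither of its endpoints, so it lies within that range. Let $y_0$ and $y_1$ be the least and greatest heights of the points in the cell. Since $I$ is unmarked, each of the segments $I\times\{y_0\}$ and $I\times\{y_1\}$ lies in an exposed box. Each is therefore inside $Q$ or disjoint from it.

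- They cannot both be inside $Q$, since convexity would then put the stored bounding box inside $Q$.
- If exactly one is inside $Q$, every vertical segment of the cell is crossed.
- If neither is, the convex set $Q\cap(I\times\mathbb R)$ avoids the heights $y_0,y_1$ and has a point between them. It thus lies strictly between them. It meets every vertical line over $I$, so again every vertical segment is crossed.

This proves the claim. By Lemma C.1, $Q$ does not also ask for an $x$-cut, since $I$ is unmarked. The symmetric statements hold when $J$ is unmarked.

It follows that Search never descends through a cut that subdivides an unmarked interval. So an unmarked interval $I$ of a visited cell is a child of a marked interval, and there are at most $2sL$ choices for it. Fix such an $I$ and some $x\in I$. The intersection of $Q$ with the vertical line at $x$ is an interval, so it crosses at most two segments $\{x\}\times J$ on each level. This gives $O(sL^2)$ crossed cells with $I$ unmarked, and the same bound holds for $J$ unmarked. ∎

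*Proof of Theorem 3.1.* A flip takes constant time, including the recomputation of bounding boxes. A call to Pull takes time proportional to one plus its number of flips. Lemmas C.2 and C.3 now give the time bound, which also covers the initial construction.

The tree has $n$ leaves and $n-1$ branching nodes. All nodes on a maximal nonbranching path have the same points and the same bounding box. Store such a path by its top cell and its sequence of at most $2L$ cut directions, which takes $O(1)$ words. Nodes are unpacked on demand and repacked after the query, in constant time each. ∎

### C.3 Three Dimensions

*Proof of Theorem 3.2.* Let $r\ge2$, and let $i,j,z,h$ range over $\{1,\dots,r\}$. Take $P=P_1\cup P_2$, where
$$P_1=\{(2i,2j+1,z)\},\qquad P_2=\{(2i+1,2j,z)\}.$$
Then $n=2r^3$. With probability $1/r$, the query is the halfspace below height $h+\frac12$ for a uniform $h$. Otherwise it is a uniform one of the $r^2$ vertical lines $\{(2i+1,2j+1)\}\times\mathbb R$. Both kinds can be clipped to boxes. Each halfspace has probability $1/r^2$, and each line has probability at least $1/(2r^2)$.

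For the upper bound, let the root separate $P_1$ from $P_2$. Divide $P_1$ by balanced cuts in $x$ until single planes remain, then by height, and finally by $y$. Treat $P_2$ symmetrically. A line crosses $O(\log r)$ boxes, because it misses every single plane. A halfspace crosses $O(r)$ boxes above the planes in the tree and $O(\log r)$ within each plane. The expected number of crossed boxes is $O(\log r)$.

Now take any KD tree. Call a node *wide* if its bounding box meets one of the query lines, and *narrow* otherwise. The lines avoid $P$, so each wide node is crossed by some line. A narrow node lies in a plane $x=2i$ or $y=2j$. If there are $w$ wide nodes, then there are $w+1$ maximal narrow nodes. Their bounding boxes are pairwise disjoint, because the tree is a KD tree.

Fix a height $z$. If a narrow node has $s\ge1$ points at this height, its box contains at least $s-1$ of the $r^2$ locations $(2i,2j,z)$. There are $2r^2$ points at this height. By disjointness, at least $r^2$ maximal narrow nodes have a point there.

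A node with points at $s$ different heights is crossed by at least $s-1$ of the halfspaces. Summing over the maximal narrow nodes gives at least $r^3-w-1$ such crossings. The expected number of crossed boxes is therefore at least
$$\frac{w}{2r^2}+\frac{\max(0,\,r^3-w-1)}{r^2}\ \ge\ \frac{r^3-1}{2r^2}=\Omega(n^{1/3}).\qquad∎$$
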